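# Chase Termination Beyond Primitive Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Termination of the chase for tuple-generating dependencies (tgds) is undecidable, so one relies on decidable sufficient criteria. The most expressive criterion known to us is *saturation* (Hanisch and Krötzsch, PODS 2024), under which a tgd set of rank $\kappa$ has a chase of $\kappa$-fold exponential size. We generalise it to *well-saturation*, which lets a rule be repeated on ever new arguments as long as these form a bad sequence for the homeomorphic embedding of trees. The new criterion is still ExpTime-complete to check, and it still guarantees that the standard chase terminates on all databases under all Datalog-first strategies. We determine its expressive power exactly: well-saturating sets of width at most $k$ express precisely the homomorphism-closed Boolean queries in a time complexity class defined by bad sequences of $k$-ary trees. This hierarchy is strict. Width 0 gives elementary time, width 1 exceeds all multiply recursive time bounds, and width 2 exceeds all time bounds that are provably total in Peano arithmetic. The same construction shows that, for $\kappa\ge1$, saturating sets of rank at most $\kappa$ express precisely the homomorphism-closed Boolean queries in $\kappa$-ExpTime. This answers the time-complexity part of a question of Hanisch and Krötzsch.

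## 1 Introduction

The *chase* repairs a database by adding the facts that a set of constraints demands. Its result is a universal model [10], which makes it a basic tool for constraint implication [2], data exchange [11], and query answering under ontologies [8]. For *tuple-generating dependencies* (tgds), a repair may introduce new elements, called *nulls*, and these may call for further repairs without end.

No algorithm recognises when this happens. Termination of the standard chase on all databases and under all fair strategies is even $\Pi^1_1$-complete [7], and termination can remain undecidable in classes where query entailment is decidable [19]. Most work therefore seeks sufficient criteria, such as weak acyclicity [11], joint acyclicity [17], and model-faithful acyclicity with its variants [5, 8]. These criteria only admit queries of polynomial data complexity.

The terminating chase can do far more. Krötzsch, Marx, and Rudolph exhibit terminating tgd sets of non-elementary data complexity [16]. Bourgaux et al. show that terminating sets express every decidable homomorphism-closed query, and that no recursively enumerable class of terminating sets does so [3]. Neither result provides a test that can be run on a given tgd set.

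The strongest such test that we know is due to Hanisch and Krötzsch [14]. Their *saturating* tgd sets may have cyclic data flow, provided that each cycle contains a rule that cannot be applied twice with the same *context* along a chain of nulls. The context must come from outside the cyclic component, so it has only finitely many values. Saturation is decidable in ExpTime, and sets of rank $\kappa$ have a $\kappa$-fold exponential chase. Every such set thus has elementary data complexity. Hanisch and Krötzsch also show by example that their conditions no longer ensure termination when contexts are produced inside the component. They ask whether their classes capture the corresponding complexity classes.

We lift the restriction on contexts. A null can be read as a tree that records how it was made, and every infinite sequence of such trees has a member that embeds into a later one [15, 18]. It is therefore enough to block a rule whenever an earlier context *embeds* into the current one. Finitely many Datalog entailments certify that a tgd set behaves in this way. We call the certified sets *well-saturating*, and we call the branching degree of the trees their *width*.

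Several ingredients come from elsewhere. Homeomorphic embedding is a standard stopping test in supercompilation and partial deduction [20, 25], and well-structured transition systems are explored in a similar way [12]. Omitting arguments from a term is known as argument filtering [1], and controlled bad sequences are an established source of complexity bounds [24]. Our propagation conditions generalise those of [14]. For the capture results, we guess equalities and absent facts as in [3, 23], and we store the guesses using the set construction of [6]. What we add is a static criterion for tgds based on these ideas, and a machine simulation that satisfies the criterion at the optimal width or rank.

Like those of [14], our termination results concern the standard chase under *Datalog-first* strategies. The paper proceeds as follows.

- Section 3 defines time complexity classes $\mathsf K_k$ from bad sequences of $k$-ary trees, and locates them relative to familiar classes.
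- Section 4 defines well-saturating sets. They include the saturating sets of every rank, their recognition is ExpTime-complete, and their chase terminates on all databases.
- Section 5 bounds the size of the chase, which places query entailment for width $k$ in $\mathsf K_k$ for data complexity.
- Section 6 shows that width at most $k$ captures the homomorphism-closed queries in $\mathsf K_k$. For $\kappa\ge1$, it also shows that saturating sets of rank at most $\kappa$ capture those in $\kappa$-ExpTime. One consequence is a fixed set of width 1 whose entailment problem is not primitive recursive.

The longer proofs are in the appendix.

## 2 Preliminaries

*Terms* are constants, variables, or nulls. An *interpretation* is a set of variable-free atoms, and a *database* is a finite interpretation without nulls. We write $\bar x$ for lists, and we identify conjunctions with sets of atoms. The empty conjunction is true.

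*Rules.* A *tgd* has the form $B\to\exists\bar v.H$, where $B$ and $H$ are conjunctions of null-free atoms and every variable of $H$ outside $\bar v$ occurs in $B$. The variables shared by $B$ and $H$ form the *frontier*. If $\bar v$ is empty, the tgd is a *Datalog rule*. Tgd sets $\Sigma$ are finite, and $\Sigma_{\mathrm{DL}}$ is the set of Datalog rules in $\Sigma$. Distinct tgds have distinct variables, although we reuse names when displaying them. Each existential variable $v$ thus belongs to a unique tgd $\rho_v=B_v\to\exists\bar v.H_v$.

*Queries.* Entailment $\models$ is that of first-order logic. A *schema* $\mathcal S$ is a finite set of predicates of positive arity. A (Boolean) *query* is a set $Q$ of $\mathcal S$-databases that is closed under isomorphism. It is *homomorphism-closed* if $D'\in Q$ whenever some $D\in Q$ has a homomorphism to $D'$, where homomorphisms may rename constants.

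A set $\Sigma$ *expresses* $Q$ if, for a nullary predicate $\mathit{goal}$, we have $D\in Q$ exactly when $\Sigma,D\models\mathit{goal}$. In this definition, the constants used in tgds are reserved and do not occur in $D$. Every expressed query is then homomorphism-closed. Our termination results place no restriction on the database.

*The chase.* A *match* of a tgd in $I$ is a substitution that maps its body into $I$. It is *satisfied* if it extends to one that also maps the head into $I$.

**Definition 1.** A *chase sequence* for $\Sigma$ and $D$ is a finite or infinite sequence $D=D^0,D^1,\dots$ with the following properties.

1. Step $i$ takes an unsatisfied match of some tgd $B\to\exists\bar v.H$ in $D^i$. It extends the match to a substitution $\sigma_i$ that maps $\bar v$ to distinct fresh nulls, and it sets $D^{i+1}=D^i\cup H\sigma_i$.
2. If $\bar v$ is non-empty in step $i$, then $D^i\models\Sigma_{\mathrm{DL}}$ (*Datalog-first*).
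3. Every match that arises is eventually satisfied (*fairness*).

We write $\mathrm{chase}(\Sigma,D)$ for the union of the sequence. Statements about it are meant for every chase sequence. A Boolean conjunctive query (BCQ) is entailed exactly if it holds in $\mathrm{chase}(\Sigma,D)$.

If step $i$ creates the null $n=v\sigma_i$, we put $\mathrm{var}(n)=v$, and we write $y\sigma_i\overset{y}{\twoheadrightarrow}n$ for each frontier variable $y$ of $\rho_v$. A *chain* is a sequence of nulls connected by such links. The steps that create the nulls of a chain are strictly increasing.

*The dependency graph.* We use the graph of [14], which refines that of [17]. Let $\mathrm{Pos}^B_x$ and $\mathrm{Pos}^H_x$ be the sets of predicate positions at which $x$ occurs in the body and in the head of its tgd.

**Definition 2.** For an existential variable $v$, let $\Omega_v$ be the least superset of $\mathrm{Pos}^H_v$ that includes $\mathrm{Pos}^H_x$ whenever it includes $\mathrm{Pos}^B_x$ for a universal variable $x$. The vertices of the graph $\mathrm{LXG}(\Sigma)$ are the existential variables. There is an edge $u\xrightarrow{y}v$ if $y$ is in the frontier of $\rho_v$ and $\mathrm{Pos}^B_y\subseteq\Omega_u$.

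By induction on the steps, a null $n$ occurs only at positions in $\Omega_{\mathrm{var}(n)}$. This gives:

**Lemma 3** ([14]). *If $n\overset{y}{\twoheadrightarrow}n'$ for nulls $n,n'$, then $\mathrm{var}(n)\xrightarrow{y}\mathrm{var}(n')$ is an edge of $\mathrm{LXG}(\Sigma)$.*

We say that the link *traverses* this edge. A *component* $C$ is a strongly connected component of $\mathrm{LXG}(\Sigma)$, and its edges are those with both ends in $C$. A *$C$-null* is a null $n$ with $\mathrm{var}(n)\in C$. For $v\in C$, a frontier variable of $\rho_v$ is *external for $v$* if it labels no edge of $C$ into $v$. By Lemma 3, its value in a chase step is never a $C$-null.

Consider a path $\mathfrak p=v_0\xrightarrow{y_1}\cdots\xrightarrow{y_\ell}v_\ell$. Take variable-disjoint copies of $B_{v_i}\wedge H_{v_i}$ for $1\le i\le\ell$, and let $x_i$ be the version of $v_i$ in the $i$th copy. For $i<\ell$, identify $x_i$ with the version of $y_{i+1}$ in the next copy. We call the conjunction of all copies $\mathrm{Path}(\mathfrak p)$. If a chain traverses $\mathfrak p$, the substitutions of its steps together map $\mathrm{Path}(\mathfrak p)$ into every $D^b$ that contains the last null of the chain.

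## 3 Trees and Bad Sequences

This section introduces the order by which we compare contexts, and the complexity classes that it determines.

**Definition 4.** A *$k$-tree* over a set $A$ of labels is an expression $a(t_1,\dots,t_j)$, where $a\in A$, $0\le j\le k$, and $t_1,\dots,t_j$ are $k$-trees. Leaves ($j=0$) have height 1. A tree $s$ *embeds* into $t=a(t_1,\dots,t_j)$, written $s\sqsubseteq t$, if

1. $s\sqsubseteq t_i$ for some $i$, or
2. $s=a(s_1,\dots,s_j)$ and $s_i\sqsubseteq t_i$ for all $i$.

A sequence $t_1,t_2,\dots$ is *bad* if there are no $i<j$ with $t_i\sqsubseteq t_j$. It is *controlled* if each $t_i$ has height at most $i$.

Over a finite set of labels, every bad sequence of $k$-trees is finite [15, 18]. A controlled sequence has finitely many choices for each entry. By Kőnig's lemma, there is therefore a longest controlled bad sequence.

**Definition 5.** Let $L_k(n)$ be the maximal length of a controlled bad sequence of $k$-trees over $n$ labels. Let $\Lambda_k(n)=2^{L_k(n)}$, and let $\Lambda_k^c$ be the $c$-fold iterate of $\Lambda_k$. We define
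$$\mathsf K_k=\bigcup_{c\ge1}\mathrm{DTime}\big(\Lambda_k^c(n)\big).$$

The functions $L_k$ are monotone, and $L_k(n)\ge L_0(n)=n$. Hence $\mathsf K_0$ is elementary time, and every elementary function is bounded by an iterate of $\Lambda_k$. The higher classes are much larger.

**Lemma 6.**

1. *$L_{k+1}$ eventually dominates every iterate of $\Lambda_k$.*
2. *$L_1$ eventually dominates every multiply recursive function, and in particular every primitive recursive function.*
3. *$L_2$ eventually dominates every computable function that is provably total in Peano arithmetic.*

Items 2 and 3 transfer classical results [4, 13, 26] to our notion of control.

## 4 Termination with Growing Contexts

We first restate saturation in a form that is easy to generalise. Its central idea is that information about a rule application is handed on along every chain that starts there.

**Definition 7.** Let $E$ be a set of edges of a component $C$. A *segment* is a path in $C$ whose first edge is in $E$, whose other edges are not in $E$, and whose last vertex is the source of an edge in $E$.

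Let $e=u\xrightarrow{y}v$ be in $E$, let $\bar w$ list all variables of $\rho_v$, and let $p,q$ be fresh variables. A conjunction $J[p,q,\bar w]$ is an *invariant* for $e$ if $\Sigma_{\mathrm{DL}}$ entails
$$\begin{aligned}
\mathrm{Path}(\mathfrak p)&\to J[x_\ell,x_1,\bar w_1] &&\text{(I1)}\\
\mathrm{Path}(\mathfrak p\mathfrak q)\wedge J[x_\ell,x_1,\bar w']&\to J[x_{\ell+m},x_{\ell+1},\bar w'].&&\text{(I2)}
\end{aligned}$$
In (I1), $\mathfrak p$ is any segment that starts with $e$, $\ell$ is its length, and $\bar w_1$ is the version of $\bar w$ in the first copy. In (I2), $\mathfrak p$ and $\mathfrak q$ are any consecutive segments, $\ell$ and $m$ are their lengths, and $\bar w'$ is fresh.

Thus $p$ stands for the current null of a chain, $q$ for the null created at the latest edge of $E$, and $\bar w$ for the application that is being remembered.

In these terms, $\Sigma$ is *saturating* [14] if each component can be made acyclic by deleting a set $E$ of edges such that, for every $u\xrightarrow{y}v$ in $E$:

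- the head $H_v$, with $p$ in place of $y$ and $q$ in place of $v$, is an invariant; and
- the *context*, that is, the frontier of $\rho_v$ without $y$, is external for $v$.

The second item needs a comment. The definition in [14] asks for a common label only among the edges *of $E$* that enter $v$. The proofs there use this for all edges of $C$ that enter $v$, and without it the rank of $C$ would be defined in terms of itself. We use the reading above throughout.

**Example 8.** The following variant of a construction from [6] builds repetition-free lists of items. Here $\emptyset$ is a constant.
$$\begin{aligned}
&\to\mathit{list}(\emptyset)&&(1)\\
\mathit{list}(y)\wedge\mathit{item}(\bar x)&\to\exists v.\,\mathit{add}(y,\bar x,v)&&(2)\\
\mathit{add}(y,\bar x,y')&\to\mathit{list}(y')\wedge\mathit{add}(y',\bar x,y')&&(3)\\
\mathit{add}(y,\bar x,y')\wedge\mathit{add}(y,\bar x',y)&\to\mathit{add}(y',\bar x',y')&&(4)
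\end{aligned}$$
An atom $\mathit{add}(y,\bar x,y)$ says that $\bar x$ occurs in $y$. The only edge is $v\xrightarrow{y}v$, so the context $\bar x$ is external. Rules (3) and (4) yield (I1) and (I2) for $\mathit{add}(p,\bar x,q)$. The set is therefore saturating.

**Example 9.** Our running example builds $k$-trees in stages, for a fixed $k\ge1$. It uses constants $o$ and $\bot$. For $0\le j\le k$, let $\bar t=t_1,\dots,t_j$, and let
$$\beta_j=\mathit{univ}(a)\wedge\mathit{pool}(z,s)\wedge\textstyle\bigwedge_i\mathit{pool}(t_i,s).$$
The rules below are instantiated for all $j$, all $1\le i\le j$, and all $y\in\{t_1,\dots,t_j,z\}$.
$$\begin{aligned}
\mathit{univ}(a)&\to\exists u.\,\mathit{node}_0(a,o,u)&&(5)\\
\beta_j&\to\exists v_j.\,\mathit{node}_j(a,\bar t,z,v_j)&&(6)\\
\mathit{node}_j(a,\bar t,z,x)&\to\mathit{pool}(x,z)\wedge\mathit{hist}(x,z)\wedge\mathit{emb}(y,y)&&(7)\\
\mathit{node}_j(a,\bar t,z,x)\wedge\mathit{hist}(y,z')&\to\mathit{hist}(x,z')&&(8)\\
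\mathit{node}_j(a,\bar t,z,x)\wedge\mathit{emb}(x',t_i)&\to\mathit{emb}(x',x)&&(9)\\
\mathit{node}_j(a,\bar t,z,x)\wedge\mathit{node}_j(a,\bar t',z',x')\wedge\textstyle\bigwedge_h\mathit{emb}(t_h,t_h')&\to\mathit{emb}(x,x')&&(10)\\
\beta_j\wedge\mathit{hist}(y,z')\wedge\mathit{emb}(z',z)&\to\mathit{node}_j(a,\bar t,z,\bot)&&(11)
\end{aligned}$$
Read $\mathit{pool}(x,s)$ as "tree $x$ is available at stage $s$". The first stage $o$ offers the leaves (5). Every available tree $z$ opens a new stage, also called $z$, whose trees may be one level higher (6). The predicate $\mathit{hist}$ collects the earlier stages, and $\mathit{emb}$ computes embeddings. If an earlier stage embeds into $z$, then (11) satisfies the head of (6) with the dummy $\bot$.

This set is not saturating. The vertex $v_1$ has loops labelled $z$ and $t_1$, and both would have to be in $E$.

To cover such cases, we must say which tree a null stands for. We must also check that the Datalog rules detect embeddings between these trees.

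**Definition 10.** A *view* of a component $C$ selects, for each $v\in C$, two lists $\bar a_v$ and $\bar t_v$ of frontier variables of $\rho_v$, where $\bar a_v$ is external for $v$. It assigns a tree to each term $n$ of the chase:

- If $n$ is not a $C$-null, then $\mathrm{tree}(n)$ is a leaf labelled $n$.
- If $n=v\sigma_i$ is a $C$-null created in step $i$, then $\mathrm{tree}(n)$ has root label $\langle v,\bar a_v\sigma_i\rangle$ and children $\mathrm{tree}(t\sigma_i)$ for $t\in\bar t_v$.

A conjunction $M[x,x']$ *detects embeddings* if, for all $v\in C$ and $t\in\bar t_v$, the set $\Sigma_{\mathrm{DL}}$ entails
$$\begin{aligned}
B_v\wedge H_v&\to M[t,t]&&\text{(E1)}\\
B_v\wedge H_v\wedge M[x,t]&\to M[x,v]&&\text{(E2)}\\
B_v\wedge H_v\wedge B'_v\wedge H'_v\wedge\textstyle\bigwedge_{s\in\bar t_v}M[s,s']&\to M[v,v'].&&\text{(E3)}
\end{aligned}$$
Here $x$ is fresh, and the primes in (E3) replace all variables outside $\bar a_v$ by fresh ones.

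**Lemma 11.** *Let $M$ detect embeddings, let $D^b\models\Sigma_{\mathrm{DL}}$, and let $n,n'$ be terms of $D^b$. If $D^b\models M[n,n]$ and $\mathrm{tree}(n)\sqsubseteq\mathrm{tree}(n')$, then $D^b\models M[n,n']$.*

We can now state the criterion. A context has an external part, which is compared by equality, and a growing part, which is compared by embedding.

**Definition 12.** A *certificate* for a component $C$ consists of:

1. a set $E$ of edges whose deletion makes $C$ acyclic;
2. a view of $C$ and a conjunction $M$ that detects embeddings;
3. for each $e=u\xrightarrow{y}v$ in $E$, an invariant $J_e$ and lists $\bar c_e,\bar z_e$ of frontier variables of $\rho_v$, where $\bar c_e$ is external for $v$, such that $\Sigma_{\mathrm{DL}}$ entails
$$\begin{aligned}
B_v\wedge H_v&\to\textstyle\bigwedge_{z\in\bar z_e}M[z,z]&&\text{(B1)}\\
B_v\wedge J_e[y,q,\bar w']\wedge\textstyle\bigwedge_{z\in\bar z_e}M[z',z]&\to\exists\bar v.H_v.&&\text{(B2)}
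\end{aligned}$$

The primes in (B2) replace all variables outside $\bar c_e$ by fresh ones. Each of $M$ and $J_e$ must use only predicates and constants of $\Sigma$, and must have at most as many atoms as $\Sigma$.

The set $\Sigma$ is *well-saturating* if every component has a certificate. Its *width* is the least $k$ for which the certificates can be chosen with all lists $\bar t_v$ and $\bar z_e$ of length at most $k$.

**Lemma 13.** *Every saturating set is well-saturating of width 0.*

*Proof.* Let $M$ and all lists $\bar a_v,\bar t_v,\bar z_e$ be empty. Let $\bar c_e$ be the context, and let $J_e$ be the invariant given by the head. Only (B2) needs an argument. Its premise $J_e[y,q,\bar w']$ is $H_v$ with the existential variables renamed, so it implies the conclusion. ∎

**Example 14.** The set of Example 9 is well-saturating of width at most $k$. Its only component with edges is $\{v_0,\dots,v_k\}$. The edges into $v_j$ are labelled $z,t_1,\dots,t_j$, and $a$ is external. Let $E$ contain all edges, so that segments are single edges.

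The view takes $a$ as label and $t_1,\dots,t_j$ as children, and it ignores $z$. By (7), (9), and (10), the atom $\mathit{emb}(x,x')$ detects embeddings. By (7) and (8), $\mathit{hist}(p,z)$ is an invariant for every edge. Let $\bar c_e$ be empty and $\bar z_e=z$. Then (B1) follows from (7), and (B2) follows from (11).

The wider criterion is no harder to check than saturation.

**Theorem 15.** *Deciding whether a tgd set is well-saturating is ExpTime-complete. For every fixed $k\ge0$, so is deciding whether it is well-saturating of width at most $k$.*

The next lemma states the effect of a certificate: along a chain, the contexts of an edge of $E$ form a bad sequence.

**Lemma 16.** *Let $C$ have a certificate, and let a chain of $C$-nulls traverse the same edge $e\in E$ in steps $a<b$. If $\bar c_e\sigma_a=\bar c_e\sigma_b$, then $\mathrm{tree}(z\sigma_a)\not\sqsubseteq\mathrm{tree}(z\sigma_b)$ for some $z\in\bar z_e$.*

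This leads to termination, which we prove in quantitative form as Theorem 19.

**Theorem 17.** *For a well-saturating set $\Sigma$ and any database $D$, every Datalog-first chase sequence is finite.*

## 5 Complexity of the Well-Saturating Chase

We bound the chase one component at a time. A *$C$-input* is a constant of $\Sigma$ or $D$, or a null whose variable lies outside $C$ and has an edge into $C$.

Lemma 16 alone does not bound the length of a chain, because the contexts on it may be very high trees. On a *longest* chain to a given null, however, no context can be much higher than its position on the chain. The bad sequence is then controlled.

**Lemma 18.** *Let $\Sigma$ be well-saturating of width at most $k$. There is a polynomial $f$ with the following property. If a component $C$ has at most $N$ inputs in a chase sequence, then every chain of $C$-nulls has fewer than $L_k(f(N))$ links.*

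The number of $C$-nulls is at most doubly exponential in this bound, which gives:

**Theorem 19.** *Let $\Sigma$ be well-saturating of width at most $k$. There is a constant $c$ such that, for every database $D$, every Datalog-first chase sequence produces at most $\Lambda_k^c(|D|)$ atoms. BCQ entailment under $\Sigma$ is in $\mathsf K_k$ for data complexity.*

## 6 Capturing the Complexity Classes

We now show that Theorem 19 is optimal in a strong sense: every homomorphism-closed query in $\mathsf K_k$ can be expressed with width at most $k$.

A machine simulation needs an ordered input and a long linear order for counting steps. The database offers neither order nor inequality. Moreover, the facts that block a rule, such as those of (11), look like real rule applications and could corrupt the simulation.

We deal with both problems by separating two tasks. Existential rules generate a stock of nulls without regard to any order. Datalog rules then select orders from this stock, using only those applications that they can positively show to be unblocked. Many candidate orders exist side by side, distinguished by a list of *parameters*. From now on, predicates with capitalised names have such a list $\bar p$ as additional arguments, which we suppress.

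**Definition 20.** In an interpretation, a tuple $\bar p$ *carries* the non-empty sequence $x_1,\dots,x_m$ if all $x_i$ satisfy $\mathit{univ}$ and if
$$\mathit{First}(x_1),\quad\mathit{Succ}(x_i,x_{i+1})\ \ (1\le i<m),\quad\mathit{Last}(x_m)$$
hold with parameters $\bar p$. The tuple is *clean* if it has no facts for these three predicates, or if it carries a sequence of distinct terms and has only the facts listed.

A *$g$-amplifier* is a tgd set, given for each length of $\bar p$, with input predicates $\mathit{univ},\mathit{First},\mathit{Succ},\mathit{Last}$ and primed output predicates. The inputs occur in no head, and the parameter list of the outputs equals or extends $\bar p$. We require:

- **(A1)** Every finite interpretation of the inputs that avoids the amplifier's constants extends to a finite model with the same input facts. In this model, $\mathit{univ}'$ holds only for new terms, and every extension of a clean tuple is clean for the outputs.
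- **(A2)** In every model, if $\bar p$ carries a sequence of length $m$, then some extension of $\bar p$ carries an output sequence of length $g(m)$.

**Lemma 21.** *There are amplifiers for $m^2$, for $2^m$, and for $L_k(m)$ with $k\ge1$.*

The first amplifier is acyclic, the second is based on Example 8, and the third is based on Example 9. To obtain the initial order, we distinguish cases on all equalities and all facts over the database.

**Lemma 22.** *Let $Q$ be a homomorphism-closed query over $\mathcal S$, and let $A_1,\dots,A_r$ be amplifiers for $g_1,\dots,g_r$, where $r\ge1$. Suppose that a deterministic Turing machine decides whether the facts of a given linearly ordered $\mathcal S$-structure form a database in $Q$. Suppose also that it takes at most $g_r(\cdots g_1(m)\cdots)$ steps on structures with $m\ge2$ elements. Then $Q$ is expressed by a set that consists of copies of $A_1,\dots,A_r$, two copies of (1)–(4), and Datalog rules.*

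Suitable choices of amplifiers yield our main result.

**Theorem 23.** *Let $k\ge0$. A query is expressed by a well-saturating set of width at most $k$ if and only if it is homomorphism-closed and in $\mathsf K_k$.*

The construction also matches the ranks of [14], which are defined as follows. For a component $C$ of a saturating set, let $r_{\mathrm{in}}$ be the largest rank of another component with an edge into $C$. Let $r_{\mathrm{cxt}}\le r_{\mathrm{in}}$ be the largest rank of a component with an edge that enters the target of an edge of $E$ through a context variable. Empty maxima are 0. The rank of $C$ is

- $r_{\mathrm{in}}$ if $C$ has no edges;
- otherwise $\max\{r_{\mathrm{in}},r_{\mathrm{cxt}}+1\}$ if edges of $C$ with the same target always have the same label;
- $\max\{r_{\mathrm{in}},r_{\mathrm{cxt}}+2\}$ in all remaining cases.

The rank of $\Sigma$ is the largest rank of a component. By [14, Section 5], the chase of a set of rank $\kappa$ has at most $\kappa$-fold exponential size.

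**Theorem 24.** *Let $\kappa\ge1$. A query is expressed by a saturating set of rank at most $\kappa$ if and only if it is homomorphism-closed and in $\kappa$-ExpTime.*

Finally, Theorem 23 and Lemma 6 measure how far the new criterion reaches.

**Corollary 25.** *Every language in $\mathsf K_k$ reduces in polynomial time to fact entailment under some fixed well-saturating set of width at most $k$. Moreover:*

1. *For every $k$, width $k+1$ is strictly more expressive than width $k$.*
2. *Some set of width 1 expresses a query that is not decidable in multiply recursive time.*
3. *Some set of width at most 2 expresses a query that is not decidable within any computable time bound that is provably total in Peano arithmetic.*

## 7 Conclusions and Outlook

Comparing contexts by embedding removes the elementary limit of saturation, and it does not raise the complexity of the test. The resulting classes form a strict hierarchy, each level of which captures the homomorphism-closed queries of a time complexity class. The same holds for the positive ranks of saturating sets.

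Several questions remain open. Our termination proof depends on the Datalog-first strategy, and we do not know a criterion of similar power for arbitrary strategies. We have not addressed whether the space-bounded fragments of [14] capture their classes. The gap between widths 0 and 1 is also large, and a natural fragment for exactly the primitive recursive queries would be of interest. Finally, by [3], every decidable termination criterion misses some decidable homomorphism-closed query. Other well-quasi-orders are a natural place to look for stronger criteria.

## A Proofs for Section 3

**Proof of Lemma 6.** We use two immediate consequences of Definition 4. If $s\sqsubseteq t$, then the root label of $s$ occurs in $t$. If $s\sqsubseteq t$ and $s\ne t$, then $s$ has fewer nodes than $t$.

*Item 1.* Let $G(x)=L_k(2^x)$. We show by induction on $r$ that there is a controlled bad sequence of $(k+1)$-trees over $\{1,\dots,r+3\}$ that has length at least $G^r(1)$ and no root label 1 or 2. For $r=0$, take the single leaf 3.

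Given such a sequence of length $N$, let $A$ be the set of the $2^N$ trees over $\{1,2\}$ that consist of a single path of $N$ nodes. No member of $A$ embeds into another. Choose a controlled bad sequence $t_1,\dots,t_{G(N)}$ of $k$-trees with labels in $A$. With the new label $b=r+4$, define
$$a(s_1,\dots,s_j)^*=b(a,s_1^*,\dots,s_j^*).$$
Then $t_i^*$ is a $(k+1)$-tree of height at most $N+i$.

Moreover, $s^*\sqsubseteq t^*$ implies $s\sqsubseteq t$, by induction on $t$. Indeed, $s^*$ cannot embed into the first child of $t^*$, which lacks the label $b$. If it embeds into another child, the induction hypothesis applies. If the roots are matched, then the first children embed and are therefore equal, and the hypothesis applies to the other children.

Append $t_1^*,\dots,t_{G(N)}^*$ to the given sequence. The result is controlled. It is bad because the earlier root labels do not occur in the new trees. This completes the induction.

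Hence $L_{k+1}(n)\ge G^{n-3}(1)$. Since $G(x)\ge2^x$ and $G(x)\ge L_k(x)$, we have $\Lambda_k^c\le G^{2c}$. For large $n$ we also have $G^{n-3-2c}(1)\ge n$, and so $L_{k+1}(n)\ge\Lambda_k^c(n)$.

*Item 2.* Let $\varphi(m)$ be the greatest length $\ell$ of a word $x_1\cdots x_\ell$ over $m$ letters in which no block $x_i\cdots x_{2i}$ is a subsequence of a block $x_j\cdots x_{2j}$ with $i<j\le\ell/2$. Friedman [13] shows that $\varphi$ eventually dominates every multiply recursive function.

Write the $i$th block of a longest such word as a path of unary nodes above a leaf labelled 1. This tree has height $i+2$, and an embedding between two such trees makes one block a subsequence of the other. Placing two leaves with new labels in front gives a controlled bad sequence. Thus $L_1(m+2)\ge\lfloor\varphi(m)/2\rfloor$, and the claim follows.

*Item 3.* For ordinals below $\varepsilon_0$, the Hardy functions are defined by
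$$H_0(x)=x,\qquad H_{\alpha+1}(x)=H_\alpha(x+1),\qquad H_\lambda(x)=H_{\lambda[x]}(x).$$
For limits in Cantor normal form, $(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta\cdot(x+1)$ and $(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]}$. Every provably total computable function of Peano arithmetic is eventually dominated by some $H_\alpha$ with $\alpha<\varepsilon_0$ [4, 26]. It therefore suffices to show $L_2(n)\ge H_\alpha(n)$ for large $n$.

Let $\mathrm{code}(0)$ be the leaf 1. If $\omega^\beta$ is the first summand of a Cantor normal form written without coefficients, let $\mathrm{code}(\omega^\beta+\gamma)=1(\mathrm{code}(\beta),\mathrm{code}(\gamma))$. The ordinal $\omega^\beta+\gamma$ is at least $\beta$ and $\gamma$, and it is weakly monotone in both. By induction, $\mathrm{code}(\delta)\sqsubseteq\mathrm{code}(\delta')$ implies $\delta\le\delta'$.

Passing from $\delta+1$ to $\delta$ does not increase the height of the code. Passing from $\lambda$ to $\lambda[x]$ increases it by at most $x$, by induction on $\lambda$.

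The evaluation of $H_\alpha(n)$ visits ordinals $\alpha=\alpha_0>\dots>\alpha_s=0$, and each step raises the argument by at most one. Hence $H_\alpha(n)\le n+s$. If $h$ is the height of $\mathrm{code}(\alpha)$, then $\mathrm{code}(\alpha_j)$ has height at most $h+j(n+j)$. For $n\ge2h+8$, this is at most $b_j=2^j(n-2)$, because $jn\le2^{j-1}n$ and $h+j^2\le2^j(h+2)$.

Let $P_r$ be the path of $r$ nodes labelled 1. Start a sequence with the leaves $3,\dots,n$. For $j=0,\dots,s$, append the block of trees $2(\mathrm{code}(\alpha_j),P_r)$ for $r=b_j,\dots,1$. Block $j$ is preceded by $b_j$ trees, and its trees have height at most $b_j+1$. So the sequence is controlled.

The initial labels never recur, and the label 2 occurs only at roots. An embedding between two members would therefore have to embed both children. This fails for the second child within a block, and for the first child across blocks. The sequence is thus bad, and its length is $2^{s+1}(n-2)\ge n+s\ge H_\alpha(n)$. ∎

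## B Proofs for Section 4

**Proof of Lemma 11.** For each $C$-null in $D^b$, the instantiated body and head of the step that created it are contained in $D^b$. We use induction on the height of $\mathrm{tree}(n')$.

Suppose that $\mathrm{tree}(n)$ embeds into a child of $\mathrm{tree}(n')$. Then $n'=v\sigma_i$ is a $C$-null, and the child is $\mathrm{tree}(t\sigma_i)$ for some $t\in\bar t_v$. The induction hypothesis gives $M[n,t\sigma_i]$, and (E2) gives $M[n,n']$.

Otherwise the root labels agree and the children embed pairwise. If $n$ is not a $C$-null, then $n=n'$, and the claim holds by assumption. If it is, then $n=v\sigma_i$ and $n'=v\sigma_j$ with $\bar a_v\sigma_i=\bar a_v\sigma_j$. For each $t\in\bar t_v$, (E1) gives $M[t\sigma_i,t\sigma_i]$, so the induction hypothesis gives $M[t\sigma_i,t\sigma_j]$. Now (E3) gives $M[n,n']$. ∎

**Proof of Theorem 15.** A certificate has polynomial size, so all candidates can be enumerated in exponential time. Once $C$ without $E$ is known to be acyclic, segments have at most $|C|$ edges. There are then exponentially many entailments to check, each of polynomial size. To check one, replace the variables of its premise by fresh constants, close the result under $\Sigma_{\mathrm{DL}}$, and search for the conclusion. This takes exponential time.

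For hardness, it is ExpTime-hard to decide whether a Datalog program $\Pi$, with facts given as rules with empty bodies, entails a nullary atom $g$ [9]. Using fresh predicates $a$ and $r$, extend $\Pi$ by
$$a(y)\to\exists v.\,r(y,v),\qquad r(y,x)\to a(x),\qquad g\wedge a(y)\to r(y,y).$$
If $\Pi\models g$, let $E$ consist of the only edge, and let all lists and conjunctions be empty. The third rule yields (B2), so the set has width 0. If $\Pi\not\models g$, the chase on $\{a(c)\}$ builds an infinite $r$-path. The set is then not well-saturating by Theorem 17, whose proof does not use the present theorem. ∎

**Proof of Lemma 16.** Let $e=u\xrightarrow{y}v$. The part of the chain from $y\sigma_a$ to $y\sigma_b$ traverses a path in $C$ that starts with $e$ and ends at the source of $e$. Cutting this path before each edge of $E$ divides it into segments $\mathfrak p_1,\dots,\mathfrak p_r$ with $r\ge1$. Let $m_i$ be the null created at the first edge of $\mathfrak p_i$, and let $n_i$ be the null created at its last edge. Then $n_r=y\sigma_b$.

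Step $b$ applies a tgd with an existential variable, so $D^b\models\Sigma_{\mathrm{DL}}$. Also, $D^b$ contains the instances of $\mathrm{Path}(\mathfrak p_1)$ and of all $\mathrm{Path}(\mathfrak p_i\mathfrak p_{i+1})$ given by the chain. By (I1), $D^b\models J_e[n_1,m_1,\bar w\sigma_a]$. Applying (I2) $r-1$ times gives $D^b\models J_e[y\sigma_b,m_r,\bar w\sigma_a]$.

Suppose that $\bar c_e\sigma_a=\bar c_e\sigma_b$ and that $\mathrm{tree}(z\sigma_a)\sqsubseteq\mathrm{tree}(z\sigma_b)$ for all $z\in\bar z_e$. By (B1) and Lemma 11, $D^b\models M[z\sigma_a,z\sigma_b]$ for all these $z$. Instantiate (B2) with $\sigma_b$ on the variables of $B_v$, with $\sigma_a$ on the primed variables, and with $m_r$ for $q$. This is consistent because the two substitutions agree on $\bar c_e$. The premise holds in $D^b$, so the match of step $b$ is already satisfied there. This contradicts Definition 1. ∎

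## C Proofs for Section 5

The *depth* of a $C$-null is the largest number of links in a chain of $C$-nulls that ends in it. It is finite because steps increase along a chain. Let $\alpha\ge1$ bound the size of all frontiers in $\Sigma$. By Lemma 3, every frontier value in a step that creates a $C$-null is a $C$-input or a $C$-null of smaller depth.

**Proof of Lemma 18.** Fix a certificate for $C$ whose lists $\bar t_v$ and $\bar z_e$ have length at most $k$. The tree of a $C$-input has height 1. By induction, the tree of a $C$-null of depth $j$ has height at most $j+2$.

Let $n_0\twoheadrightarrow\dots\twoheadrightarrow n_d$ be a longest chain of $C$-nulls ending in a given null $n_d$. Then $n_j$ has depth exactly $j$. Hence, for $j\ge1$, the frontier values of the step that creates $n_j$ have trees of height at most $j+1$.

We define $k$-trees $s_1,\dots,s_{d+2}$. Let $1\le j\le d$, and suppose that one of the first $j$ links traverses an edge of $E$. Let the $i$th link be the last of these. Let $e$ be its edge, and let $\sigma$ be the substitution of the step that creates $n_i$. We give $s_{j+2}$ the root label
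$$\langle e,\;j-i,\;\bar c_e\sigma\rangle$$
and the children $\mathrm{tree}(z\sigma)$ for $z\in\bar z_e$. Its height is at most $i+2\le j+2$. Every remaining member of the sequence is a leaf with a label of its own.

The sequence is controlled. To see that it is bad, suppose that one member embeds into a later one. The earlier member is not one of the extra leaves, since their labels do not recur. Labels of the displayed form occur only at roots, so the two root labels are equal and the children embed pairwise. The two members have the same offset $j-i$, so they come from different traversals of the same edge $e$. These traversals agree on $\bar c_e$, and their trees for $\bar z_e$ embed. This contradicts Lemma 16.

Since $C$ without $E$ is acyclic, fewer than $|C|$ consecutive links can avoid $E$. So all offsets are below $|C|$, and there are at most $|C|+1$ extra leaves. The lists $\bar a_v$ and $\bar c_e$ are external, so their values are $C$-inputs. The number of labels is therefore at most
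$$f(N)=N+|C|N^\alpha+|E||C|N^\alpha+|C|+1.$$
It follows that $d+2\le L_k(f(N))$. Summing the polynomials of all components gives a single $f$ for $\Sigma$. ∎

**Proof of Theorem 19.** We treat the components in topological order. Assume that $C$ has at most $N$ inputs, where $N\ge|C|+1$ is bounded by an iterate of $\Lambda_k$ at $|D|$.

Let $g(d)$ be $N$ plus the number of $C$-nulls of depth less than $d$. A tgd is applied at most once for each assignment of its frontier. Hence $g(0)=N$ and
$$g(d+1)\le N+|C|\,g(d)^\alpha\le g(d)^{\alpha+1}.$$
By Lemma 18, there are at most $N^{(\alpha+1)^{L_k(f(N))}}$ $C$-nulls. This is a composition of $L_k$ with elementary functions, so it is again bounded by an iterate of $\Lambda_k$ at $|D|$.

The number of components depends only on $\Sigma$, and the number of atoms is polynomial in the number of terms. This proves the size bound. Every step adds an atom, so the sequence is finite, which also proves Theorem 17.

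The argument did not use fairness. We can therefore apply unsatisfied matches in any Datalog-first order until none is left. This computation, and the evaluation of a fixed BCQ on its result, take time polynomial in the size bound. ∎

## D Proofs for Section 6

Each copy of a group of rules has its own predicates and constants. We begin with two tools that are used more than once.

*Standard lists.* Given finitely many items, rules (1)–(4) have the following *standard model*. Its lists are the repetition-free sequences of items, with $\emptyset$ as the empty sequence and fresh nulls for the others. The atom $\mathit{add}(y,\bar x,y')$ holds if $\bar x$ does not occur in $y$ and $y'$ is $y$ followed by $\bar x$, or if $\bar x$ occurs in $y$ and $y'=y$.

*Branch rules.* Read $\mathit{Step}(y,x,y')$ as an edge from $y$ to $y'$ with label $x$, and let $r$ be a constant. The following rules read off the labels between $r$ and a node $e$. Their head predicates have $e$ as an additional parameter, which we show before a semicolon.
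$$\begin{aligned}
\mathit{Step}(y,x,e)&\to\mathit{Last}'(e;x)\wedge\mathit{At}(e;y,x)\\
\mathit{At}(e;y',x')\wedge\mathit{Step}(y,x,y')&\to\mathit{Succ}'(e;x,x')\wedge\mathit{At}(e;y,x)\\
\mathit{At}(e;r,x)&\to\mathit{First}'(e;x)
\end{aligned}$$
Assume that all labels satisfy $\mathit{univ}'$. In any model, a non-empty path of $\mathit{Step}$ facts for $\bar p$ from $r$ to $e$ makes $(\bar p,e)$ carry its labels. Suppose further that the $\mathit{Step}$ facts for $\bar p$ form a tree with root $r$ and distinct labels on each branch. Then every $(\bar p,e)$ is clean in the least closure under these rules.

**Proof of Lemma 21.** For (A1), we describe a model of the rules for the lower-case predicates and take its least closure under the remaining Datalog rules. These rules never mix different tuples $\bar p$, and they derive nothing for a tuple without input facts. We may therefore fix a clean tuple that carries distinct terms $x_1,\dots,x_m$. For (A2), we fix an arbitrary model and a carried sequence $x_1,\dots,x_m$, whose members need not be distinct.

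*Squaring.* The rules are:
$$\begin{aligned}
&\mathit{univ}(x)\wedge\mathit{univ}(y)\to\exists v.\,\mathit{pair}(x,y,v)\qquad\mathit{pair}(x,y,u)\to\mathit{univ}'(u)\\
&\mathit{First}(x)\to\mathit{El}(x)\qquad\mathit{Succ}(x,x')\to\mathit{El}(x')\\
&\mathit{First}(x)\wedge\mathit{pair}(x,x,u)\to\mathit{First}'(u)\qquad\mathit{Last}(x)\wedge\mathit{pair}(x,x,u)\to\mathit{Last}'(u)\\
&\mathit{El}(x)\wedge\mathit{Succ}(y,y')\wedge\mathit{pair}(x,y,u)\wedge\mathit{pair}(x,y',u')\to\mathit{Succ}'(u,u')\\
&\mathit{Succ}(x,x')\wedge\mathit{Last}(y)\wedge\mathit{First}(y')\wedge\mathit{pair}(x,y,u)\wedge\mathit{pair}(x',y',u')\to\mathit{Succ}'(u,u')
\end{aligned}$$
For (A1), use one fresh null per pair. The outputs then describe exactly the lexicographic order on the pairs $(x_i,x_j)$. For (A2), choose a witness for each of the $m^2$ index pairs and list the witnesses lexicographically.

*Exponentiation.* We build a binary counter, as is done for ordered inputs in [16, 21]. Take a copy of (1)–(4), constants 0 and 1, and these rules:
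$$\begin{aligned}
&\mathit{univ}(x)\to\mathit{item}(x,0)\wedge\mathit{item}(x,1)\qquad\mathit{list}(y)\to\mathit{univ}'(y)\\
&\mathit{First}(x)\to\mathit{Min}(\emptyset)\wedge\mathit{Max}(\emptyset)\qquad\mathit{First}(x)\wedge\mathit{add}(\emptyset,x,b,u)\to\mathit{Bit}(x,\emptyset,b,u)\\
&\mathit{Bit}(x,y,b,u)\wedge\mathit{Succ}(x,x')\wedge\mathit{add}(u,x',b',u')\to\mathit{Bit}(x',u,b',u')\\
&\mathit{Min}(y)\wedge\mathit{Bit}(x,y,0,u)\to\mathit{Min}(u)\qquad\mathit{Max}(y)\wedge\mathit{Bit}(x,y,1,u)\to\mathit{Max}(u)\\
&\mathit{Bit}(x,y,0,u)\wedge\mathit{Bit}(x,y,1,u')\to\mathit{Inc}(u,u')\\
&\mathit{Inc}(y,y')\wedge\mathit{Bit}(x,y,1,u)\wedge\mathit{Bit}(x,y',0,u')\to\mathit{Inc}(u,u')\\
&\mathit{Last}(x)\wedge\mathit{Bit}(x,y,b,u)\to\mathit{Full}(u)\qquad\mathit{Full}(u)\wedge\mathit{Inc}(u,u')\to\mathit{Succ}'(u,u')\\
&\mathit{Full}(u)\wedge\mathit{Min}(u)\to\mathit{First}'(u)\qquad\mathit{Full}(u)\wedge\mathit{Max}(u)\to\mathit{Last}'(u)
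\end{aligned}$$
For (A1), use the standard model, and identify a bit string $b_1\cdots b_i$ with the list $(x_1,b_1)\cdots(x_i,b_i)$. Since the $x_i$ are distinct, every $\mathit{add}$ fact used to derive $\mathit{Bit}$ properly extends a list. So the $\mathit{Bit}$ facts are exactly the atoms $\mathit{Bit}(x_i,w,b,wb)$ with $|w|=i-1$.

By induction on the length, $\mathit{Min}$ and $\mathit{Max}$ hold exactly for the strings $0^i$ and $1^i$ with $i\le m$, and $\mathit{Inc}$ relates exactly the consecutive binary numbers of equal length at most $m$. The outputs therefore order the $2^m$ strings of length $m$.

For (A2), use (1)–(3) to choose a witness for each string, by induction on its length. The same facts are then derived for these witnesses.

*Bad sequences.* Take (5)–(11), the branch rules with root $o$, and the following rules for $0\le j,j'\le k$:
$$\begin{aligned}
&\mathit{pool}(x,s)\to\mathit{univ}'(x)\qquad\mathit{First}(x)\to\mathit{Ok}(o)\qquad\mathit{Succ}(x,x')\to\mathit{Lt}(x,x')\\
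&\mathit{Lt}(x,x')\wedge\mathit{Lt}(x',x'')\to\mathit{Lt}(x,x'')\qquad\mathit{Lt}(x,x')\to\mathit{Ne}(x,x')\wedge\mathit{Ne}(x',x)\\
&\mathit{Ok}(z)\wedge\mathit{node}_j(a,\bar t,z,x)\to\mathit{Real}_j(a,\bar t,x)\wedge\mathit{Free}(x,o)&&(12)\\
&\mathit{Real}_j(a,\bar t,x)\wedge\mathit{Real}_{j'}(a',\bar t',x')\wedge\textstyle\bigwedge_{i\le j'}\mathit{Out}(x,t_i')\wedge\psi\to\mathit{Out}(x,x')&&(13)\\
&\mathit{Free}(x,s)\wedge\mathit{Step}(s,z,z)\wedge\mathit{Out}(z,x)\to\mathit{Free}(x,z)&&(14)\\
&\mathit{pool}(z,s)\wedge\mathit{Free}(z,s)\to\mathit{Ok}(z)\wedge\mathit{Step}(s,z,z)&&(15)
\end{aligned}$$
If $j\ne j'$, then $\psi$ is empty. If $j=j'$, there is one rule (13) for each choice of $\psi$ among $\mathit{Ne}(a,a'),\mathit{Out}(t_1,t_1'),\dots,\mathit{Out}(t_j,t_j')$. Thus (13) expresses that both cases of Definition 4 fail.

For (A1), call a controlled sequence of $k$-trees over the elements of $\mathit{univ}$ a *run* if all its proper prefixes are bad. There are finitely many runs. The new terms are $\bot$ and the runs, with $o$ as the empty run. A new term is *live* if it is a run that is itself bad. For a non-empty run $x$, let $\hat x$ be its last tree. Two non-empty runs are *siblings* if they differ at most in their last tree. For $a$ in $\mathit{univ}$ and new terms in the other positions, we take these facts:

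- $\mathit{node}_j(a,\bar t,z,x)$ if $z$ is live, all $t_i$ are siblings of $z$, and $x$ is $z$ followed by $a(\hat t_1,\dots,\hat t_j)$. We call these facts *proper*.
- $\mathit{node}_j(a,\bar t,z,\bot)$ and $\mathit{pool}(\bot,z)$ if $z$ is not live.
- $\mathit{pool}(x,s)$ if $x$ is a run that extends $s$ by one tree.
- $\mathit{hist}(x,z)$ if $x=\bot$ or $z$ is a proper prefix of $x$.
- $\mathit{emb}(x,x')$ if $\bot\in\{x,x'\}$, or $x=x'=o$, or both are non-empty runs with $\hat x\sqsubseteq\hat x'$.

Rule (5) is satisfied by the runs of length 1. For (6) and (11), consider a match of $\beta_j$. If $z$ is not live, then $\bot$ satisfies both heads. If $z$ is live, then $z$ extends $s$ by one tree, so $s$ is live. Hence no $t_i$ is $\bot$, all $t_i$ are siblings of $z$, and a proper fact satisfies (6). In this case the body of (11) cannot hold. Indeed, $z'$ would be a non-empty proper prefix of $z$ with $\hat z'\sqsubseteq\hat z$, although $z$ is bad.

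Rule (7) holds by construction, since $\mathit{emb}$ is reflexive. Rules (8)–(10) hold whenever a matched $\mathit{node}$ fact ends in $\bot$. For proper facts, (8) holds because every proper prefix of $y$ is a proper prefix of $x$. Rules (9) and (10) then follow from the two cases of Definition 4, where (9) is trivial for $x'=\bot$. We therefore have a model of (5)–(11).

Induction on derivations shows the following for the fixed clean tuple.

- $\mathit{Ne}(a,a')$ implies $a\ne a'$, and $\mathit{Ok}(z)$ implies that $z$ is live.
- $\mathit{Real}_j(a,\bar t,x)$ implies that $x$ and the $t_i$ are non-empty runs with $\hat x=a(\hat t_1,\dots,\hat t_j)$. The reason is that (12) only matches proper facts.
- $\mathit{Out}(x,x')$ implies that $x$ and $x'$ are non-empty runs with $\hat x\not\sqsubseteq\hat x'$.
- $\mathit{Free}(x,s)$ implies that $x$ is a non-empty run, that $s$ is live and reachable from $o$ by $\mathit{Step}$ facts, and that no tree of $s$ embeds into $\hat x$.
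- $\mathit{Step}(s,z,z)$ implies that $z$ is live and extends $s$ by one tree, and that $s$ is reachable from $o$.

So the $\mathit{Step}$ facts form a tree with root $o$ and distinct labels on each branch. This proves (A1).

For (A2), let $s_1,\dots,s_\ell$ be a controlled bad sequence of $k$-trees over $\{1,\dots,m\}$ with $\ell=L_k(m)$. Put $z_0=o$. For $i=1,\dots,\ell$ and each $k$-tree $t=a(t_1,\dots,t_j)$ of height at most $i$, choose a term $[t]_i$ with
$$\mathit{node}_j\big(x_a,[t_1]_{i-1},\dots,[t_j]_{i-1},z_{i-1},[t]_i\big),$$
and put $z_i=[s_i]_i$. For $i=1$, such terms exist by (5). For $i>1$, rule (7) puts all terms $[\cdot]_{i-1}$ into the pool of $z_{i-2}$, so they exist by (6).

We show $\mathit{Ok}(z_i)$ and $\mathit{Step}(z_{i-1},z_i,z_i)$ by induction on $i$, starting from $\mathit{Ok}(z_0)$. Assume that these facts hold below $i$. Then (12) gives the $\mathit{Real}$ facts for all $[t]_h$ with $h\le i$. By (13) and induction on $t'$, we obtain $\mathit{Out}([t]_h,[t']_{h'})$ whenever $h,h'\le i$ and $t\not\sqsubseteq t'$. Here we use that $\mathit{Ne}(x_a,x_{a'})$ holds for all indices $a\ne a'$.

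In particular, $\mathit{Out}(z_h,z_i)$ holds for $1\le h<i$. Rules (12) and (14) now give $\mathit{Free}(z_i,z_h)$ for $h=0,\dots,i-1$, and (15) completes the induction. By the branch rules, $(\bar p,z_\ell)$ carries $z_1,\dots,z_\ell$. ∎

**Proof of Lemma 22.** If $Q$ contains the empty database, then it contains all databases, and we simply add the rule $\to\mathit{goal}$ to the set constructed below. Assume from now on that it does not. Let $\mathcal M$ be the given machine, and let $c_0$ bound its running time on the finitely many one-element structures.

*The clocked simulation.* We use the following theorem [9, 22]. Every polynomial-time property of finite structures that are linearly ordered by first, successor, and last relations is defined by a constant-free Datalog program with access to the complements of the input relations. Inequality and the complements of the order relations need not be supplied, since Datalog defines them from the order.

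A *proper input* consists of three parts:

- a linear order on $m\ge1$ elements;
- complementary relations $R^+$ and $R^-$ on these elements, for each $R\in\mathcal S$;
- a second linear order on $\ell\ge1$ other elements.

Datalog rules can concatenate the two orders, mark the elements of each, and extend the complements $R^-$ to the joint domain. The theorem thus yields a Datalog program $\Pi$ with the following property. On a proper input, it derives $\mathit{Yes}$ exactly if $\mathcal M$ accepts the ordered structure given by the relations $R^+$ within $\ell+c_0$ steps.

*Case distinctions.* For each $R\in\mathcal S$, we use the rule $R(\bar x)\to\bigwedge_i\mathit{dom}(x_i)$. Let $\approx$ be a new binary symbol. A *literal* has the form $+P(\bar x)$ or $-P(\bar x)$ with $P\in\mathcal S\cup\{\approx\}$. We encode it as a tuple of fixed length, consisting of a constant for the signed symbol, the arguments, and padding constants. Datalog rules declare all literals over $\mathit{dom}$ to be the items of a first copy of (1)–(4).

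We call the lists of this copy *worlds*, and we rename its symbols to $\mathit{world}$, $\mathit{wadd}$, and $\emptyset_w$. We write $W\ni\lambda$ for $\mathit{wadd}(W,\lambda,W)$. For $P\in\mathcal S\cup\{\approx\}$ and $R\in\mathcal S$, we add:
$$\begin{aligned}
\mathit{wadd}(W,+P(\bar x),W_1)\wedge\mathit{wadd}(W,-P(\bar x),W_2)\wedge\mathit{acc}(W_1)\wedge\mathit{acc}(W_2)&\to\mathit{acc}(W)&&(16)\\
W\ni-(x\approx x)&\to\mathit{acc}(W)&&(17)\\
R(\bar x)\wedge\textstyle\bigwedge_i\big(W\ni+(x_i\approx x_i')\big)\wedge\big(W\ni-R(\bar x')\big)&\to\mathit{acc}(W)&&(18)\\
\mathit{acc}(\emptyset_w)&\to\mathit{goal}&&(19)
\end{aligned}$$

*The initial order.* A second copy of (1)–(4) has the elements of $\mathit{dom}$ as its items. With $W$ as the suppressed parameter, we add:
$$\begin{aligned}
\mathit{world}(W)\wedge\mathit{dom}(x)&\to\mathit{New}(\emptyset,x)&&(20)\\
\mathit{New}(y,x)\wedge\mathit{add}(y,x,y')&\to\mathit{Step}(y,x,y')&&(21)\\
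\mathit{Step}(y,x,y')\wedge\mathit{New}(y,x')\wedge\big(W\ni-(x'\approx x)\big)&\to\mathit{New}(y',x')&&(22)
\end{aligned}$$
The branch rules with root $\emptyset$ then define $\mathit{First}_0,\mathit{Succ}_0,\mathit{Last}_0$ with parameters $(W,e)$.

*Assembly.* These three predicates and $\mathit{dom}$ are the inputs of $A_1$. The outputs of each amplifier are the inputs of the next. Let $\mathit{First}_r,\mathit{Succ}_r,\mathit{Last}_r$ be the final outputs, with parameters $\bar p=(W,e,\dots)$.

We add a copy of $\Pi$ with parameters $\bar p$, using the predicates with index 0 as its first order and those with index $r$ as its second. Further Datalog rules derive $R^\pm(\bar x)$ if $W\ni\pm R(\bar x)$ and every $x_i$ occurs in a $\mathit{First}_0$ or $\mathit{Succ}_0$ fact for $(W,e)$. The bodies of all these rules, and of the rules of $\Pi$, receive the atoms $\mathit{First}_0(u)$ and $\mathit{First}_r(u')$ with fresh $u,u'$. Finally, we add $\mathit{Yes}\to\mathit{acc}(W)$. Let $\Sigma$ be the resulting set.

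*Soundness.* Let $D\notin Q$. We construct a model of $\Sigma$ and $D$ without $\mathit{goal}$. Derive $\mathit{dom}$ and the items, take the standard models of the two list copies, and close under (20)–(22) and their branch rules. Extend the result by (A1) for $A_1,\dots,A_r$ in turn, always with fresh terms. Then take the least closure under the remaining rules.

Call a world *true* if all its literals hold in $D$, with $\approx$ read as equality. Let $W$ be true. By induction on derivations, $\mathit{New}(y,x)$ implies that $x$ does not occur in $y$ and that $y$ is reachable from $\emptyset$ by $\mathit{Step}$ facts. These facts therefore form a tree with distinct labels on each branch. So every tuple $(W,e)$ is clean, and by (A1) so is every extension $\bar p$.

If one of the two orders for $\bar p$ is absent, no rule of $\Pi$ applies. Otherwise the two orders are disjoint, because the second consists of new terms. The input facts for $\bar p$ are then contained in a proper input that describes an induced substructure of $D$. The facts of this substructure map homomorphically to $D$, so they do not form a database in $Q$. Since $\Pi$ is monotone, it does not derive $\mathit{Yes}$ for $\bar p$.

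Rules (17) and (18) do not apply to a true world either. If $W$ is true in a match of (16), then so is one of $W_1$ and $W_2$. By induction on derivations, no true world satisfies $\mathit{acc}$. Since $\emptyset_w$ is true, $\mathit{goal}$ does not hold.

*Completeness.* Let $D\in Q$, and let $I$ be any model of $\Sigma$ and $D$. Enumerate all atoms over $\mathcal S\cup\{\approx\}$ and the constants of $D$. Starting from $\emptyset_w$, use (2) and (3) to choose a binary tree of worlds in $I$, where each level adds the two literals of the next atom. A leaf $W$ then comes with a set $\theta$ that contains exactly one literal for each atom. By (3) and (4), $W\ni\lambda$ holds for all $\lambda\in\theta$. By (16) and (19), it suffices to show $\mathit{acc}(W)$ for every leaf.

If $-(a\approx a)\in\theta$ for some $a$, then (17) applies. Otherwise, consider sequences $a_1,\dots,a_m$ of constants of $D$ with $-(a_j\approx a_i)\in\theta$ for all $i<j$. Their members are distinct, and $D$ is non-empty, so there is a non-empty such sequence that cannot be extended. For every constant $b$ of $D$, we can then choose $h(b)\in\{a_1,\dots,a_m\}$ with $+(b\approx h(b))\in\theta$.

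If $-R(h(\bar b))\in\theta$ for some $R(\bar b)\in D$, then (18) applies. Otherwise, $h$ is a homomorphism from $D$ to the structure $F$ on $\{a_1,\dots,a_m\}$ whose facts are those that $\theta$ declares positive. Hence the facts of $F$ form a database in $Q$. So $\mathcal M$ accepts $F$, ordered by the indices, within $\ell+c_0$ steps, where $\ell=g_r(\cdots g_1(m)\cdots)$.

Choose terms $y_0=\emptyset,y_1,\dots,y_m$ with $\mathit{add}(y_{i-1},a_i,y_i)$ in $I$. By induction on $i$, rules (20)–(22) give $\mathit{Step}(y_{i-1},a_i,y_i)$ and $\mathit{New}(y_i,a_j)$ for all $j>i$. So $(W,y_m)$ carries $a_1,\dots,a_m$. By (A2), some extension $\bar p$ carries a final sequence of length $\ell$.

The proper input for $F$ and $\ell$ thus maps homomorphically to the facts for $\bar p$ in $I$. Datalog derivations are preserved by homomorphisms. Hence $\mathit{Yes}$ holds for $\bar p$, and $\mathit{acc}(W)$ follows. ∎

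**Proof of Theorems 23 and 24.** Expressed queries are homomorphism-closed. The complexity bounds follow from Theorem 19 and from the size bound of [14], respectively.

Conversely, let $Q$ be homomorphism-closed and in $\mathsf K_k$. Listing the facts of an ordered structure takes polynomial time. So there are $c,j\ge1$ and a machine as in Lemma 22 that runs in time $\Lambda_k^c(m^{2^j})$ for $m\ge2$. We use $j$ squaring amplifiers, followed by $c$ pairs of an $L_k$-amplifier and a $2^m$-amplifier. For $k=0$, the $L_k$-amplifiers are omitted. If $Q$ is in $\kappa$-ExpTime, we instead use sufficiently many squaring amplifiers, followed by $\kappa$ amplifiers for $2^m$. In both cases, Lemma 22 yields a set $\Sigma$ that expresses $Q$.

It remains to inspect $\mathrm{LXG}(\Sigma)$. Call a predicate *generating* if it is in $\mathcal S$, or if it is a lower-case predicate of the construction other than $\mathit{acc}$ and $\mathit{goal}$. Tgds with existential variables mention only generating predicates. A rule with a generating predicate in its head has only generating predicates in its body. The other rules therefore have no influence on the graph.

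Regard each amplifier and each of the two further list copies as a module. The generating rules of a module write only its own predicates. Apart from these, they read only $\mathit{dom}$ or the predicate $\mathit{univ}'$ of the preceding amplifier. Hence an edge either stays within a module or leads from an amplifier to a later one. Within a module, the edges are the same as for that module alone.

Every component with edges is thus a copy of the one in Example 8 or Example 14. The entailments verified there persist when further Datalog rules are added. Components without edges have the empty certificate. So the set constructed for $\mathsf K_k$ is well-saturating of width at most $k$.

The set constructed for $\kappa$-ExpTime contains no copy of Example 9, so it is saturating. Its two further list copies have no incoming edges from other components, and hence have rank 1. The squaring amplifiers come first and are acyclic, so they have rank 0. The component of each $2^m$-amplifier has a single edge, so its rank is at most $r_{\mathrm{in}}+1$. The $i$th of these therefore has rank at most $i$, and $\Sigma$ has rank at most $\kappa$. ∎

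**Proof of Corollary 25.** Let $A\subseteq\{0,1\}^+$ be in $\mathsf K_k$. Take the schema with a binary predicate $\mathit{next}$ and unary predicates $\mathit{begin},\mathit{end},\mathit{bit}_0,\mathit{bit}_1$. A $\mathit{next}$-walk $a_1,\dots,a_n$ *spells* $b_1\cdots b_n$ if $\mathit{begin}(a_1)$, $\mathit{end}(a_n)$, and all $\mathit{bit}_{b_i}(a_i)$ hold. Let $Q_A$ consist of the databases that have a $\mathit{next}$-cycle or a walk that spells a word of $A$.

This query is homomorphism-closed. An acyclic database spells at most exponentially many words, each of linear length, so $Q_A$ is in $\mathsf K_k$. Writing a word as a labelled path reduces $A$ to $Q_A$. Theorem 23 now gives the first claim.

For the remaining claims, let $k\ge1$. We can compute $L_k(n)$ by testing all controlled sequences of length $1,2,\dots$ until none is bad. Since $n\le L_k(n)$, this takes time elementary in $L_k(n)$.

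Let $A_k$ consist of the words $w$ that are a self-delimiting code of a deterministic Turing machine followed by any number of ones, such that this machine does not accept $w$ within $L_k(|w|)$ steps. Then $A_k\in\mathsf K_k$. No machine decides $A_k$ within a time bound that $L_k$ eventually dominates, since it would err on its own code with sufficient padding.

By Lemma 6, $A_{k+1}\notin\mathsf K_k$ for every $k\ge0$. Likewise, $A_1$ is not decidable in multiply recursive time, and $A_2$ is not decidable within a computable bound that is provably total in Peano arithmetic. These time classes are closed under polynomial-time reductions, so the same statements hold for the queries $Q_{A_{k+1}}$, $Q_{A_1}$, and $Q_{A_2}$. Items 1–3 follow from Theorem 23. ∎
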